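\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\tn}{\vert\kern-0.25ex\vert\kern-0.25ex\vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\mathcal{S}_h}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Zi}{\mathcal{Z}^i}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ddiv}{\operatorname{div}}
\newcommand{\pb}{\overline{\partial}}
\newcommand{\pf}{\underline{\partial}}
\newcommand{\oy}{\overline{y}}
\newcommand{\op}{\overline{p}}
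\newcommand{\ou}{\overline{u}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\fl}{\mathsf{p}}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\lt}{{\ell^2}}

\begin{document}

\title[Algebraic flux correction for parabolic optimal control]{Error estimates with diffusion--independent constants for algebraic flux correction in a parabolic optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the backward Euler algebraic flux correction scheme of Pervolianakis for a box--constrained optimal control problem governed by a convection--diffusion--reaction equation with diffusion coefficient $0<\mu\le1$. The known error estimate ties the time step $k$ to the mesh size $h$, and its constant blows up as $\mu\to0$. For shape regular meshes of a convex domain in two or three dimensions, and for a smooth optimal state and co-state, we prove estimates whose constants depend on $\mu$ only through Sobolev norms of these two functions. If $h\le c\mu$ with $c$ small, the $\ell^\infty(L^2)$ error of the state, the co-state and the control is $\mathcal O(k+\mu^{-1/2}h^2)$ for every $k$. For arbitrary $\mu$ it is $\mathcal O(k+h^{1/2}+hk^{-1/2})$, provided that the limiter parameter and the control cost lie above explicit thresholds. For smaller control costs this bound holds up to the square root of a computable duality gap. Finally, we scale the antidiffusive fluxes by two numbers, one of which is determined by the gap. The modified scheme needs neither threshold, has error $\mathcal O(k+h^{1/2})$ with no relation between $\mu$, $h$ and $k$, and is still of second order in space for fixed $\mu$.
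\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded convex polytope and let $T>0$. This paper is about the problem
\begin{equation}\label{ocp}
\min_{\mathsf{u_a}\le u\le\mathsf{u_b}}\ \frac12\int_0^T\!\!\int_\Omega (y-y_d)^2\,dx\,dt+\frac\lambda2\int_0^T\!\!\int_\Omega u^2\,dx\,dt,
\end{equation}
in which the state $y$ is determined by
\begin{equation}\label{state}
\begin{cases}
y_t-\mu\Delta y+\bb\cdot\nabla y+\sigma y=Bu+G&\text{in }\Omega\times(0,T],\\
y=0&\text{on }\partial\Omega\times(0,T],\\
y(\cdot,0)=y^0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $\lambda>0$, $0<\mu\le1$, $\sigma\ge0$ and $\mathsf{u_a}<\mathsf{u_b}$ are real numbers, $B$ is a bounded linear operator on $L^2(\Omega)$, and $G,y_d\in C([0,T];L^2(\Omega))$. The velocity $\bb\in C([0,T];W^1_\infty(\Omega)^d)$ satisfies
\begin{equation}\label{coerc}
\sigma-\tfrac12\ddiv\bb\ge\sigma_0\ge0.
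\end{equation}

When $\mu$ is small, Galerkin approximations of \eqref{state} oscillate and violate the maximum principle. Algebraic flux correction (AFC), which goes back to \cite{zalesak,kuzminturek}, restores this principle. It lumps the mass matrix, adds artificial diffusion, and then undoes both changes as far as a nonlinear limiter allows; see the monograph \cite{bjk25}. For stationary problems, an error bound of order $h^{1/2}$ in the convection--dominated regime was proved in \cite{bjk16}, and for pure advection in \cite{lohmann}. Linearity preserving limiters give better bounds when diffusion dominates \cite{bjk17,bjkr18}.

For evolution problems, the limited mass fluxes obstruct the energy method. Jha and Ahmed \cite{jha} prove stability of a nonlinear backward Euler scheme under the hypothesis that the correction factors are bounded by a multiple of the time step. Hajduk, Rupp and Kuzmin \cite{hrk} obtain the order $h^{1/2}$ for a semi--discrete advection problem under a generalized coercivity condition, which they enforce by additional limiting.

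Optimal control brings a second obstruction. With a symmetric linear stabilization, the discrete co-state operator is the adjoint of the discrete state operator, and the error analysis rests on this fact \cite{beckervexler}. In an AFC scheme the state and the co-state have different correction factors, so adjointness is lost. AFC for elliptic control problems is studied in \cite{baumgartner,baumgartnerroesch}.

The closest earlier work is that of Pervolianakis \cite{perv}, who introduced an AFC scheme for \eqref{ocp}--\eqref{state}. His main result \cite[Theorem 3.5]{perv} concerns $d=2$, quasi--uniform acute meshes, and small $k,h$ with $k=\mathcal O(h)$. It bounds the error by $C_\mu(k+h^2)$ in $\ell^\infty(L^2)$ and by $C_\mu(k+h)$ in the energy norm. The constant $C_\mu$ comes from a Gronwall argument whose rate contains a negative power of $\mu$, so the result gives no information as $\mu\to0$, even for smooth solutions. Moreover, the proof of \cite[Lemma 3.4]{perv} also uses $h=\mathcal O(k)$, and under this condition $k+h^2$ is only of first order in $h$. Our aim is to remove these two limitations.

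\subsection{Optimality conditions}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2=L^2(\Omega)$, $\|\cdot\|_m$ for the norm of $H^m$, and $\tn v\tn^2=\mu\|\nabla v\|^2+\sigma\|v\|^2$. Let $\alpha(v,w)=\mu(\nabla v,\nabla w)+(\bb\cdot\nabla v+\sigma v,w)$, and let $\Pi v=\max\{\mathsf{u_a},\min\{\mathsf{u_b},v\}\}$. By \cite[Chapter III]{lions}, the optimal pair $(\oy,\ou)$ and the co-state $\op$ are characterized by $\oy(0)=y^0$, $\op(T)=0$ and, for all $v\in H^1_0$,
\begin{equation}\label{kkt}
(\oy_t,v)+\alpha(\oy,v)=(B\ou+G,v),\qquad -(\op_t,v)+\alpha(v,\op)=(\oy-y_d,v),\qquad \ou=\Pi(-\lambda^{-1}B^*\op).
\end{equation}

\subsection{Finite element method}

Let $\Th$ be a conforming simplicial mesh of $\Omega$ with maximal diameter $h$. Its nodes, including those on $\partial\Omega$, are $Z_i$, and its hat functions are $\phi_i$. The space $\Sh\subset H^1_0$ is spanned by the hat functions of the interior nodes. We put $v_i=v(Z_i)$ and $v_{ij}=v_i-v_j$. For an integer $N\ge2$ let $k=T/N$, $t^n=nk$, $v^n=v(t^n)$ and $\pb v^n=(v^n-v^{n-1})/k$. For a sequence of functions we write $\|v\|_\lt^2=k\sum_{n=1}^N\|v^n\|^2$, and $|\cdot|_\lt$ is the same norm for sequences of numbers. We use
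\[
m_{ij}=(\phi_j,\phi_i),\qquad \tau^n_{ij}=(\bb^n\cdot\nabla\phi_j,\phi_i),\qquad (v,\chi)_h=\sum_i(1,\phi_i)\,v_i\chi_i,
\]
and the form $\alpha_h^n(v,\chi)=\mu(\nabla v,\nabla\chi)+(\bb^n\cdot\nabla v,\chi)+\sigma(v,\chi)_h$. As in \cite{perv}, the control is discretized variationally \cite{hinze}.

\subsection{Contributions and outline of the paper}

Let $(Y^n,P^{n-1},U^n)$ be any discrete solution, and let
\[
E_0=\max_{1\le n\le N}\bigl(\|Y^n-\oy^n\|+\|P^{n-1}-\op^{n-1}\|+\|U^n-\ou^n\|\bigr).
\]
We assume shape regular meshes, a linearity preserving limiter, and the regularity of $\oy,\op$ used in \cite{perv}. Let $M$ bound the corresponding norms (Assumption \ref{ass:reg}). With $C$ and $c$ independent of $\mu$, $h$, $k$ and $M$, we prove the following results, together with energy norm bounds.
\begin{enumerate}
\item If $h\le c\mu$, the scheme of \cite{perv} satisfies $E_0\le CM(k+\mu^{-1/2}h^2)$ for every $k$ (Theorem \ref{thm:A}).
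\item Let the free parameters of the limiter satisfy $\gamma_i\ge\frac23(d+1)$, and let $\lambda>\|B\|^2\min\{3T^2,\sigma_0^{-2}\}$. Then the same scheme satisfies $E_0\le CM(k+h^{1/2}+hk^{-1/2})$ for all $\mu\in(0,1]$. This is of order $h^{1/2}$ when $k\simeq h$. For smaller $\lambda$, the square root of a computable duality gap has to be added (Theorem \ref{thm:B}).
\item A safeguarded version of the scheme satisfies $E_0\le C(1+M)(k+h^{1/2})$ for every $\lambda>0$, without the threshold for $\gamma_i$ and with no relation between $\mu$, $h$ and $k$. It also satisfies the bound in (1) once $h\le c\mu/(1+M^2)$ (Theorem \ref{thm:C}).
\end{enumerate}
The number $M$ grows as $\mu\to0$ if the solution develops layers. We make no claim of uniform convergence in that situation.

Two observations lead to (2) and (3). First, the mass fluxes that the limiter rejects are dissipative, up to a term that the backward Euler method absorbs (Lemma \ref{lem:mass}). Second, the loss of adjointness enters the error only through one number, the duality gap. The safeguard keeps this number small by a global scaling of the fluxes. The idea of enforcing a global inequality by scalar factors is taken from \cite{hrk}, where the inequality is a coercivity condition for a single equation.

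Section \ref{sec:afc} describes the limiter and proves the properties we need. Section \ref{sec:full} contains the schemes and the error analysis, and Section \ref{sec:exist} treats existence and uniqueness.

\section{Algebraic flux correction}\label{sec:afc}

\subsection{Mesh assumptions}

\begin{assumption}\label{ass:mesh}
The family $\Th$ is shape regular.
\end{assumption}

Throughout, $C$ and $c,c_0,c_1,c_2$ are positive constants. They may depend on $\Omega$, $T$, $\lambda$, $\sigma$, $\|B\|$, the norm of $\bb$, the shape regularity, and the number $\overline\gamma$ of Assumption \ref{ass:gamma}. Both assumptions are in force in all that follows.

Let $\omega_i=\operatorname{supp}\phi_i$ and $h_i=\operatorname{diam}\omega_i$, and let $\Zi$ be the index set of the neighbours of $Z_i$. Put $[v]_i=\max_{j\in\Zi}|v_{ij}|$ and $\langle v\rangle=\min\{\|v\|,h\|\nabla v\|\}$. For piecewise linear $v$, scaling gives $[v]_i\le Ch_i^{-d/2}\min\{\|v\|_{L^2(\omega_i)},h_i\|\nabla v\|_{L^2(\omega_i)}\}$. Hence
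\begin{equation}\label{scaling}
\sum_ih_i^{d-2}[v]_i^2\le C\|\nabla v\|^2,\qquad \sum_ih_i^{d}[v]_i^2\le C\langle v\rangle^2 .
\end{equation}
The artificial diffusion has the weights $d^n_{ij}=\max\{\tau^n_{ij},0,\tau^n_{ji}\}$, $i\ne j$. We define
\[
d_h^n(v,\chi)=\sum_{i<j}d^n_{ij}v_{ij}\chi_{ij},\qquad m_h(v,\chi)=\sum_{i<j}m_{ij}v_{ij}\chi_{ij}=(v,\chi)_h-(v,\chi).
\]
Since $d^n_{ij}\le Ch_i^{d-1}$ and $m_{ij}\le Ch_i^d$, it follows from \eqref{scaling} that, for $v,\chi\in\Sh$,
\begin{equation}\label{basic}
\sum_{i<j}d^n_{ij}|v_{ij}||\chi_{ij}|\le C\|\nabla v\|\langle\chi\rangle,\qquad \sum_{i<j}m_{ij}|v_{ij}||\chi_{ij}|\le C\langle v\rangle\langle\chi\rangle .
\end{equation}
On a simplex of volume $V$, the smallest eigenvalue of the mass matrix is $V/((d+1)(d+2))$, and the lumped matrix is $V/(d+1)$ times the identity. Therefore
\begin{equation}\label{lump}
0\le m_h(v,v)\le(d+1)\|v\|^2 .
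\end{equation}
Finally, \eqref{coerc}, integration by parts and the Poincar\'e inequality give
\begin{equation}\label{alpha}
\alpha_h^n(\chi,\chi)\ge\mu\|\nabla\chi\|^2+\sigma_0\|\chi\|^2,\qquad
|\alpha_h^n(v,\chi)-\mu(\nabla v,\nabla\chi)|\le C\min\{\|\nabla v\|\|\chi\|,\|v\|\|\nabla\chi\|\}.
\end{equation}

\subsection{Correction factors}

We use the Zalesak--type limiter of \cite{bjk17,bjkr18} in the two--argument form of \cite{perv}. Write $x^\pm=\max\{0,\pm x\}$, and let $v_i^{\max}$, $v_i^{\min}$ be the extreme nodal values of $v$ on $\omega_i$.

\begin{definition}\label{def:lim}
Let $c_{ij}=c_{ji}\ge0$ be edge weights and let $w,v$ be piecewise linear. Put $\fl_{ij}=c_{ij}w_{ij}$, $W_i=\sum_{j\in\Zi}c_{ij}$ and, at interior nodes,
\[
\sP_i^\pm=\sum_{j\in\Zi}\fl_{ij}^\pm,\quad \sQ_i^+=\gamma_iW_i(v_i^{\max}-v_i),\quad \sQ_i^-=\gamma_iW_i(v_i-v_i^{\min}),\quad \sR_i^\pm=\min\{1,\sQ_i^\pm/\sP_i^\pm\}.
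\]
Set $\sR_i^\pm=1$ if $\sP_i^\pm=0$ or $Z_i\in\partial\Omega$. The correction factor of an edge with $\fl_{ij}>0$ is $\mathtt a_{ij}=\mathtt a_{ji}=\min\{\sR_i^+,\sR_j^-\}$, and $\mathtt a_{ij}=1$ if $\fl_{ij}=0$. We denote it by $\mathfrak a^n_{ij}(v)$ when $c_{ij}=d^n_{ij}$ and $w=v$, and by $\mathrm a_{ij}(w,v)$ when $c_{ij}=m_{ij}$.
\end{definition}

\begin{assumption}[Linearity preservation]\label{ass:gamma}
At every interior node, $1\le\gamma_i\le\overline\gamma$, and $\ell_i-\ell_i^{\min}\le\gamma_i(\ell_i^{\max}-\ell_i)$ for all affine functions $\ell$. We write $\gl=\min_i\gamma_i$.
\end{assumption}

The inequality for affine functions holds whenever
\begin{equation}\label{gammaformula}
\gamma_i\ge\max_{j\in\Zi}|Z_i-Z_j|\big/\operatorname{dist}(Z_i,\partial\operatorname{conv}\omega_i),
\end{equation}
see \cite[Section 6]{bjk17}. The right-hand side is bounded in terms of the shape regularity.

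For a parameter $\nu\in[0,1]$, the limited antidiffusion of a time step from $v'$ to $v$ is
\[
\F^n(v,v';\chi)=\sum_{i<j}\mathfrak a^n_{ij}(v)\,d^n_{ij}v_{ij}\chi_{ij}+\frac\nu k\sum_{i<j}\mathrm a_{ij}(v-v',v)\,m_{ij}(v-v')_{ij}\chi_{ij}.
\]

\subsection{Auxiliary results}

The first two lemmas are variants of estimates in \cite{bjkr18,chatz,perv}. We include short proofs that cover our meshes.

\begin{lemma}\label{lem:lip}
For all $v,v',\tilde v,\tilde v',\chi\in\Sh$,
\[
|\F^n(v,v';\chi)-\F^n(\tilde v,\tilde v';\chi)|\le C\Bigl(h+\frac{\nu h^2}{k}\Bigr)\bigl(\|\nabla(v-\tilde v)\|+\|\nabla(v'-\tilde v')\|\bigr)\|\nabla\chi\|.
\]
\end{lemma}
\begin{proof}
In Definition \ref{def:lim} we have
\[
\mathtt a_{ij}\fl_{ij}=\min\{\sR_i^+\fl_{ij}^+,\sR_j^-\fl_{ij}^+\}-\min\{\sR_i^-\fl_{ij}^-,\sR_j^+\fl_{ij}^-\}.
\]
Each of the four products either equals $\fl_{ij}^\pm$, at a boundary node, or has the form $f\min\{1,Q/P\}$. On the convex set $0\le f\le P$, $Q\ge0$, this function is continuous and piecewise smooth, with partial derivatives bounded by one. If $(w,v)$ is replaced by $(\tilde w,\tilde v)$, then $\fl_{ij}$, $\sP_i^\pm$ and $\sQ_i^\pm$ change by at most $\overline\gamma W_i([w-\tilde w]_i+[v-\tilde v]_i)$. So $\mathtt a_{ij}\fl_{ij}$ changes by at most $C\sum_{l\in\{i,j\}}W_l([w-\tilde w]_l+[v-\tilde v]_l)$. For the two choices of weights we have $W_l\le Ch_l^{d-1}$ and $W_l\le Ch_l^d$, respectively, and the claim follows from \eqref{scaling}.
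\end{proof}

\begin{lemma}\label{lem:cons}
For all $v,\chi\in\Sh$ and $y\in H^2$,
\[
\sum_{i<j}(1-\mathfrak a^n_{ij}(v))\,d^n_{ij}|v_{ij}||\chi_{ij}|\le C\bigl(\|\nabla(v-y)\|+h\|y\|_2\bigr)\langle\chi\rangle .
\]
\end{lemma}
\begin{proof}
Let $\Theta_i(v)=(\sP_i^+-\sQ_i^+)^++(\sP_i^--\sQ_i^-)^+$ at interior nodes and $\Theta_i=0$ on the boundary. Since $(1-\sR_i^\pm)\sP_i^\pm\le\Theta_i$, we have $(1-\mathfrak a^n_{ij})d^n_{ij}|v_{ij}|\le\Theta_i+\Theta_j$. By Assumption \ref{ass:gamma}, $\Theta_i(\ell)=0$ for affine $\ell$. Choose $\ell$ so that $\nabla\ell$ is the mean of $\nabla y$ over $\omega_i$. The Poincar\'e inequality on $\omega_i$ gives
\[
\Theta_i(v)\le Ch_i^{d-1}[v-\ell]_i\le Ch_i^{d/2}\bigl(\|\nabla(v-y)\|_{L^2(\omega_i)}+h_i\|y\|_{H^2(\omega_i)}\bigr).
\]
Multiply by $[\chi]_i$, sum over $i$ and use \eqref{scaling}.
\end{proof}

The next lemma is the main tool for small $\mu$. Its right-hand side does not depend on $v$, and the size of its constant will matter.

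\begin{lemma}\label{lem:mass}
For all $w,v\in\Sh$,
\[
\sum_{i<j}(1-\mathrm a_{ij}(w,v))\,m_{ij}w_{ij}v_{ij}\ge-\frac{5}{16\gl}\,m_h(w,w).
\]
\end{lemma}
\begin{proof}
Only edges with $\mathrm a_{ij}<1$ contribute. Name the endpoints of such an edge so that $w_i>w_j$. Assign the edge to the pair $(i,+)$ if $\mathrm a_{ij}=\sR_i^+$, and to the pair $(j,-)$ otherwise.

Fix a pair $(i,+)$ to which some edges are assigned. Let $J\subset\Zi$ index their other endpoints, and put $J'=\Zi\setminus J$, $x_j=w_{ij}^+$, $\Lambda=\sP_i^+/W_i$ and $R=\sR_i^+$. Since $R<1$, the node is interior and $v_i^{\max}-v_i=R\Lambda/\gamma_i$. Thus $v_{ij}\ge-R\Lambda/\gamma_i$, and
\[
\sum_{j\in J}(1-R)m_{ij}x_jv_{ij}\ge-R(1-R)\frac{\Lambda}{\gamma_i}\sum_{j\in J}m_{ij}x_j\ge-\frac{\Lambda}{4\gl}\sum_{j\in J}m_{ij}x_j .
\]
Because $\Lambda^2W_i=\Lambda\sum_{j\in\Zi}m_{ij}x_j$, we also have
\[
0\le\sum_{j\in J}m_{ij}(x_j-\Lambda)^2+\sum_{j\in J'}m_{ij}\Bigl(\frac{x_j}2-\Lambda\Bigr)^2
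=\sum_{j\in J}m_{ij}x_j^2+\frac14\sum_{j\in J'}m_{ij}x_j^2-\Lambda\sum_{j\in J}m_{ij}x_j .
\]
So the edges assigned to $(i,+)$ contribute at least
\[
-\frac1{4\gl}\Bigl(\sum_{j\in J}m_{ij}x_j^2+\frac14\sum_{j\in J'}m_{ij}x_j^2\Bigr).
\]
Replacing $(w,v)$ by $(-w,-v)$ gives the corresponding bound for the pairs $(j,-)$. An edge with $w_i>w_j$ appears only in the bounds for $(i,+)$ and $(j,-)$. It has coefficient $1$ in at most one of them, and coefficient at most $\frac14$ otherwise. Its total coefficient is therefore at most $\frac54$, which proves the lemma.
\end{proof}

\section{Fully--discrete scheme}\label{sec:full}

Let $\nu,\vartheta\in[0,1]$, $Y^0\in\Sh$ and $P^N=0$. We look for $Y^n,P^{n-1}\in\Sh$ and $U^n\in L^2$, $1\le n\le N$, such that for all $\chi\in\Sh$
\begin{equation}\label{scheme}
\begin{aligned}
(\pb Y^n,\chi)_h+\alpha_h^n(Y^n,\chi)+d_h^n(Y^n,\chi)&=(BU^n+G^n,\chi)+\vartheta\F^n(Y^n,Y^{n-1};\chi),\\
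-(\pb P^n,\chi)_h+\alpha_h^n(\chi,P^{n-1})+d_h^n(P^{n-1},\chi)&=(Y^n-y_d^n,\chi)+\vartheta\F^n(P^{n-1},P^n;\chi),\\
U^n&=\Pi(-\lambda^{-1}B^*P^{n-1}).
\end{aligned}
\end{equation}
We associate with $(Y,P)$ the number
\begin{equation}\label{gap}
\Gap=k\sum_{n=1}^N\Bigl(\F^n(Y^n,Y^{n-1};P^{n-1})-\F^n(P^{n-1},P^n;Y^n)\Bigr).
\end{equation}
Testing the first two equations with $P^{n-1}$ and $Y^n$ shows that
\[
\vartheta\Gap=k\sum_{n=1}^N\bigl((Y^n-y_d^n,Y^n)-(BU^n+G^n,P^{n-1})\bigr)-(Y^0,P^0)_h .
\]
The continuous counterpart of this expression vanishes by \eqref{kkt}. We call $\vartheta\Gap$ the \emph{duality gap}.

\begin{definition}
The \emph{standard scheme} is \eqref{scheme} with $\nu=\vartheta=1$. The \emph{safeguarded scheme} is \eqref{scheme} coupled with
\begin{equation}\label{safe}
\nu=\min\Bigl\{1,\frac kh,\frac{3\gl}{2(d+1)}\Bigr\},\qquad \vartheta=\frac{\varepsilon}{\max\{\varepsilon,\Gap\}},\qquad\varepsilon=\mu+h+k^2 .
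\end{equation}
\end{definition}

\begin{remark}\label{rem:same}
The standard scheme is the one of \cite[Section 3]{perv}, up to one detail. There the co-state uses the weights $\max\{-\tau^n_{ij},0,-\tau^n_{ji}\}$, which give the same scheme when $\ddiv\bb=0$. Beyond symmetry and the bound $0\le d^n_{ij}\le Ch_i^{d-1}$, our choice of co-state weights matters only for the maximum principle and for statements that involve $\Gap$. Hence Theorem \ref{thm:A}, Theorem \ref{thm:B}(a) and Theorem \ref{thm:exist} also hold for the scheme with the weights of \cite{perv}, for general $\bb$.
\end{remark}

The factors $\nu$ and $\vartheta$ do not affect the usual argument for the local discrete maximum principle; compare \cite[Theorem 3.1]{perv}. The sign conditions of the next theorem are not used in the error analysis.

\begin{theorem}\label{thm:dmp}
Let $Z_i$ be an interior node with $(\nabla\phi_i,\nabla\phi_j)\le0$ for $j\in\Zi$. Every solution of \eqref{scheme} satisfies
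\[
(BU^n+G^n,\phi_i)\le0\quad\Longrightarrow\quad Y_i^n\le\max\Bigl\{0,\,Y_i^{n-1},\,\max_{j\in\Zi}Y_j^n\Bigr\}.
\]
If also $\sigma\ge\ddiv\bb$, then $(Y^n-y_d^n,\phi_i)\le0$ implies $P_i^{n-1}\le\max\{0,P_i^n,\max_{j\in\Zi}P_j^{n-1}\}$. The corresponding lower bounds hold for nonnegative sources.
\end{theorem}
\begin{proof}
Suppose that $Y_i^n$ exceeds the maximum. Then $\sQ_i^+=0$ for both limiters, so $\F^n(Y^n,Y^{n-1};\phi_i)\le0$. On the other hand $(\pb Y^n,\phi_i)_h>0$, and
\[
\alpha_h^n(Y^n,\phi_i)+d_h^n(Y^n,\phi_i)=\sum_{j\in\Zi}\bigl(d^n_{ij}-\tau^n_{ij}-\mu(\nabla\phi_i,\nabla\phi_j)\bigr)Y^n_{ij}+(\sigma,\phi_i)Y_i^n\ge0 .
\]
This contradicts \eqref{scheme}. For the co-state, $\tau^n_{ij}$ is replaced by $\tau^n_{ji}$, and $\sigma$ by $\sigma-\ddiv\bb^n$. The lower bounds follow by a change of sign.
\end{proof}

\subsection{Error estimates for the state and co-state variable}

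We work with the regularity class of \cite[Lemma 3.1]{perv}.

\begin{assumption}\label{ass:reg}
For $v=\oy$ and $v=\op$ we have
\[
\|v\|_{H^1(0,T;H^2)}+\|v\|_{H^2(0,T;L^2)}+\|v_t\|_{L^\infty(0,T;H^1)}\le M.
\]
Moreover, $\|Y^0-y^0\|+h\tn Y^0-y^0\tn\le Mh^2$.
\end{assumption}

For the rest of this section, Assumption \ref{ass:reg} holds and $(Y,P,U)$ is any solution of \eqref{scheme}. No constant depends on $\nu$, $\vartheta$ or $M$.

The Ritz projection $R_h:H^1_0\to\Sh$ of the Laplacian satisfies $\|\nabla R_hv\|\le\|\nabla v\|$ and $\|v-R_hv\|+h\|v-R_hv\|_1\le Ch^2\|v\|_2$; see \cite[Chapter 1]{thomee}. We extend the co-state by $\op(T+s)=-\op(T-s)$. Since $\op(T)=0$, the extension keeps its regularity. Set
\[
z^n=R_h\oy^n,\qquad r^n=R_h\op^n,\qquad \theta^n=Y^n-z^n,\qquad\eta^n=P^{n-1}-r^n,\qquad e^n=U^n-\ou^n,
\]
and $\pf\eta^n=(\eta^n-\eta^{n+1})/k$. Note the shift of the index in $\eta^n$, which is defined for $1\le n\le N+1$. We have
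\begin{equation}\label{data}
\begin{gathered}
\|\nabla z^n\|+\|\nabla\pb z^n\|+\|\nabla r^n\|+\|\nabla\pf r^n\|\le CM,\\
\|\theta^0\|+h\mu^{1/2}\|\nabla\theta^0\|\le CMh^2,\qquad\|\eta^{N+1}\|_1\le CMk .
\end{gathered}
\end{equation}
Subtracting \eqref{kkt} at $t^n$ from \eqref{scheme} gives the error equations
\begin{align}
(\pb\theta^n,\chi)_h+\alpha_h^n(\theta^n,\chi)+S_y^n(\chi)&=(Be^n,\chi)-\rho_y^n(\chi),\label{Ey}\\
(\pf\eta^n,\chi)_h+\alpha_h^n(\chi,\eta^n)+S_p^n(\chi)&=(\theta^n,\chi)-\rho_p^n(\chi),\label{Ep}
\end{align}
where
\begin{align*}
S_y^n(\chi)&=d_h^n(Y^n,\chi)-\vartheta\F^n(Y^n,Y^{n-1};\chi),\qquad S_p^n(\chi)=d_h^n(P^{n-1},\chi)-\vartheta\F^n(P^{n-1},P^n;\chi),\\
\rho_y^n(\chi)&=(\pb z^n-\oy_t^n+\sigma(z^n-\oy^n),\chi)+m_h(\pb z^n+\sigma z^n,\chi)+(\bb^n\cdot\nabla(z^n-\oy^n),\chi),\\
\rho_p^n(\chi)&=(\pf r^n+\op_t^n+\sigma(r^n-\op^n)+\oy^n-z^n,\chi)+m_h(\pf r^n+\sigma r^n,\chi)+(\bb^n\cdot\nabla\chi,r^n-\op^n).
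\end{align*}
With $I_n=(t^{n-1},t^n)$, let
\[
\xi^n=M+k^{-1/2}\bigl(\|\oy_{tt}\|_{L^2(I_n;L^2)}+\|\oy_t\|_{L^2(I_n;H^2)}+\|\op_{tt}\|_{L^2(I_{n+1};L^2)}+\|\op_t\|_{L^2(I_{n+1};H^2)}\bigr).
\]
Then
\begin{equation}\label{rho}
|\rho_y^n(\chi)|+|\rho_p^n(\chi)|\le C\xi^n\bigl(k\|\chi\|+h\langle\chi\rangle\bigr),\qquad|\xi|_\lt\le CM .
\end{equation}
Indeed, by Taylor's formula the first term of each residual is at most $C\xi^n(k+h^2)\|\chi\|$, and $h\|\chi\|\le C\langle\chi\rangle$. The second term is bounded by \eqref{basic} and \eqref{data}. In the third term, integration by parts places the derivative on either factor, so this term is at most $CM\min\{h\|\chi\|,h^2\|\nabla\chi\|\}$.

The map $\Pi$ is the $L^2$ projection onto a closed convex set, so $\|\Pi v-\Pi w\|^2\le(\Pi v-\Pi w,v-w)$. Therefore
\begin{equation}\label{proj}
\lambda\|e^n\|^2\le-(Be^n,\eta^n)+CMh^2\|e^n\|,\qquad\lambda\|e^n\|\le\|B\|\|\eta^n\|+CMh^2 .
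\end{equation}

We freeze the correction factors at their values $\mathfrak a_{ij}=\mathfrak a^n_{ij}(Y^n)$ and $\mathrm a_{ij}=\mathrm a_{ij}(Y^n-Y^{n-1},Y^n)$. The forms
\[
\widehat d^{\,n}(v,\chi)=\sum_{i<j}(1-\vartheta\mathfrak a_{ij})d^n_{ij}v_{ij}\chi_{ij},\qquad
\widetilde m^n(v,\chi)=\sum_{i<j}\mathrm a_{ij}m_{ij}v_{ij}\chi_{ij},\qquad\widehat m^n=m_h-\widetilde m^n
\]
are symmetric and positive semidefinite. With $\kappa=\vartheta\nu$,
\begin{equation}\label{Ssplit}
S_y^n(\chi)=\widehat d^{\,n}(Y^n,\chi)-\kappa\,\widetilde m^n(\pb Y^n,\chi).
\end{equation}

After reversal of the time index, \eqref{Ep} has the same structure as \eqref{Ey}, and \eqref{alpha} is invariant under transposition. We therefore prove the next two lemmas for the state only. Their \emph{co-state versions} follow by the same proofs. They are obtained by replacing $\theta,\pb\theta,S_y,r,e$ with $\eta,\pf\eta,S_p,z,\theta$, and $B$ with the identity.

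\begin{lemma}\label{lem:der}
Let $\tilde h=h+1-\vartheta$. Then
\begin{gather}
|S_y^n(\chi)|\le Ch\bigl(\|\nabla\theta^n\|+\|\pb\theta^n\|+M\tilde h\bigr)\|\nabla\chi\|,\label{Sbound}\\
\|\pb\theta\|_\lt+\mu^{1/2}\max_{1\le n\le N}\|\nabla\theta^n\|\le C\bigl(\|\nabla\theta\|_\lt+\|e\|_\lt+M(k+\tilde h)\bigr).\label{der}
\end{gather}
\end{lemma}
\begin{proof}
We have $1-\vartheta\mathfrak a_{ij}\le(1-\vartheta)+(1-\mathfrak a_{ij})$. So \eqref{basic}, \eqref{data} and Lemma \ref{lem:cons} with $y=\oy^n$ give
\begin{equation}\label{dhat}
|\widehat d^{\,n}(Y^n,\chi)|+|\widetilde m^n(\pb z^n,\chi)|\le C(\|\nabla\theta^n\|+M\tilde h)\langle\chi\rangle .
\end{equation}
Together with $|\widetilde m^n(\pb\theta^n,\chi)|\le C\|\pb\theta^n\|\langle\chi\rangle$, this proves \eqref{Sbound}.

Now take $\chi=\pb\theta^n$ in \eqref{Ey}. Whatever the correction factors are, $(\chi,\chi)_h-\kappa\widetilde m^n(\chi,\chi)\ge\|\chi\|^2$. By \eqref{alpha}, \eqref{rho} and \eqref{dhat},
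\[
\|\pb\theta^n\|^2+\frac\mu{2k}\bigl(\|\nabla\theta^n\|^2-\|\nabla\theta^{n-1}\|^2\bigr)\le C\bigl(\|\nabla\theta^n\|+\|e^n\|+(k+\tilde h)\xi^n\bigr)\|\pb\theta^n\| .
\]
Young's inequality, summation and \eqref{data} give \eqref{der}.
\end{proof}

For arbitrary $\mu$ we need the condition
\begin{equation}\label{cond}
\gl\ge\tfrac23(d+1)\,\nu ,
\end{equation}
and the abbreviations
\[
\delta=k+h^{1/2}+\nu hk^{-1/2},\qquad K=\min\{\sqrt3\,T,\ 1/\sigma_0\}\qquad(1/0=\infty).
\]

\begin{lemma}\label{lem:rob}
If \eqref{cond} holds, then
\begin{gather}
\max_{1\le n\le N}\|\theta^n\|+\mu^{1/2}\|\nabla\theta\|_\lt\le C(\|e\|_\lt+M\delta),\qquad
\|\theta\|_\lt\le K\|B\|\|e\|_\lt+CM\delta,\label{rob1}\\
k\sum_{n=1}^N|S_y^n(r^n)|\le CM\delta\,(\|e\|_\lt+M\delta).\label{rob2}
\end{gather}
\end{lemma}
\begin{proof}
Write $\Delta v^n=v^n-v^{n-1}$ and $(v,\chi)_\kappa=(v,\chi)_h-\kappa m_h(v,\chi)$. This inner product does not depend on $n$, and $\|v\|^2\le\|v\|_\kappa^2\le(d+2)\|v\|^2$. Since $\Delta Y^n=\Delta\theta^n+\Delta z^n$,
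\begin{equation}\label{regroup}
(\Delta\theta^n,\theta^n)_h-\kappa\widetilde m^n(\Delta Y^n,\theta^n)=(\Delta\theta^n,\theta^n)_\kappa+\kappa\widehat m^n(\Delta Y^n,\theta^n)-\kappa m_h(\Delta z^n,\theta^n).
\end{equation}
The first term on the right is at least $\frac12(\|\theta^n\|_\kappa^2-\|\theta^{n-1}\|_\kappa^2+\|\Delta\theta^n\|^2)$. The last one is at most $CMhk\|\theta^n\|$ in absolute value.

For the middle term, \eqref{lump}, \eqref{basic} and \eqref{data} show that $m_h(\Delta Y^n,\Delta Y^n)\le(d+1)A^2$, where $A=\|\Delta\theta^n\|+CMhk$. Lemma \ref{lem:mass} with $w=\Delta Y^n$ and $v=Y^n$, together with \eqref{cond}, gives
\[
\kappa\widehat m^n(\Delta Y^n,Y^n)\ge-\frac{5\nu(d+1)}{16\gl}A^2\ge-\frac{15}{32}A^2 .
\]
By the Cauchy--Schwarz inequality, $\kappa|\widehat m^n(\Delta Y^n,z^n)|\le C\nu MhA$. Young's inequality then yields
\[
\kappa\widehat m^n(\Delta Y^n,\theta^n)\ge-\tfrac{31}{64}\|\Delta\theta^n\|^2-CM^2(\nu^2h^2+h^2k^2)\ge-\tfrac{31}{64}\|\Delta\theta^n\|^2-CkM^2\delta^2 .
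\]
For the artificial diffusion we have
\[
\widehat d^{\,n}(Y^n,\theta^n)\ge\tfrac12\widehat d^{\,n}(Y^n,Y^n)-\tfrac12\widehat d^{\,n}(z^n,z^n)\ge\tfrac12\widehat d^{\,n}(Y^n,Y^n)-CM^2h .
\]
We take $\chi=k\theta^n$ in \eqref{Ey}, insert \eqref{Ssplit}, \eqref{regroup} and these bounds, and sum. For $1\le n\le N$ this gives
\begin{multline}\label{energy}
\frac12\|\theta^n\|^2+k\sum_{j=1}^n\Bigl(\mu\|\nabla\theta^j\|^2+\sigma_0\|\theta^j\|^2+\frac12\widehat d^{\,j}(Y^j,Y^j)+\frac k{64}\|\pb\theta^j\|^2\Bigr)\\
\le k\sum_{j=1}^nf^j\|\theta^j\|+CM^2\delta^2,
\end{multline}
where $f^j=\|Be^j\|+C(k+h)\xi^j$. In particular $|f|_\lt\le\|B\|\|e\|_\lt+CM\delta$.

By \eqref{energy}, $X_n=\max_{1\le j\le n}\|\theta^j\|$ satisfies $X_n^2\le2\sqrt{t^n}\,|f|_\lt X_n+CM^2\delta^2$. Hence $X_n\le2\sqrt{t^n}\,|f|_\lt+CM\delta$. It follows that the whole left-hand side of \eqref{energy} is at most $C(\|e\|_\lt+M\delta)^2$, which contains the first bound in \eqref{rob1}. Since $k\sum_{n=1}^Nt^n=T(T+k)/2\le\frac34T^2$, we also get $\|\theta\|_\lt\le\sqrt3\,T|f|_\lt+CM\delta$. If $K=1/\sigma_0$, then \eqref{energy} with $n=N$ gives $\|\theta\|_\lt^2\le K|f|_\lt\|\theta\|_\lt+CM^2\delta^2$. In both cases the second bound in \eqref{rob1} follows.

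Finally, by \eqref{Ssplit}, the Cauchy--Schwarz inequality, \eqref{basic} and \eqref{data},
\[
|S_y^n(r^n)|\le CMh^{1/2}\,\widehat d^{\,n}(Y^n,Y^n)^{1/2}+CM\nu hk^{-1/2}\,k^{1/2}\|\pb\theta^n\|+CM^2h^2 .
\]
Summation and the bound for the left-hand side of \eqref{energy} give \eqref{rob2}.
\end{proof}

\subsection{Error estimates for the control variable}

We collect the discrete errors in
\[
\NN=\max_{1\le n\le N}(\|\theta^n\|+\|\eta^n\|)+\mu^{1/2}(\|\nabla\theta\|_\lt+\|\nabla\eta\|_\lt)+\|e\|_\lt .
\]
Besides $E_0$, we shall bound
\begin{align*}
E_1&=\Bigl(k\sum_{n=1}^N\bigl(\tn Y^n-\oy^n\tn^2+\tn P^{n-1}-\op^{n-1}\tn^2\bigr)\Bigr)^{1/2},\\
E_\infty&=\max_{1\le n\le N}\bigl(\tn Y^n-\oy^n\tn+\tn P^{n-1}-\op^{n-1}\tn\bigr).
\end{align*}
The estimates for $R_h$, the bound $\|\op^n-\op^{n-1}\|_1\le Mk$ and \eqref{proj} give
\begin{equation}\label{EN}
E_0\le C\NN+CM(k+h^2),\qquad E_1\le C\NN+CM(k+h^2+\mu^{1/2}h).
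\end{equation}
We shall twice use the summation by parts formula
\begin{equation}\label{sbp}
k\sum_{n=1}^N\bigl((\pb\theta^n,\eta^n)_h-(\pf\eta^n,\theta^n)_h\bigr)=(\theta^N,\eta^{N+1})_h-(\theta^0,\eta^1)_h .
\end{equation}
The next lemma states that the optimality system without stabilization is stable under perturbations. It is the usual argument for variational discretizations \cite{hinze}, with the dependence on $\mu$ made explicit.

\begin{lemma}\label{lem:stab}
Let $\theta^0,\dots,\theta^N$, $\eta^1,\dots,\eta^{N+1}\in\Sh$, $e^n\in L^2$ and $g^n\ge0$ be any sequences such that, for $1\le n\le N$ and $\chi\in\Sh$,
\begin{align*}
|(\pb\theta^n,\chi)_h+\alpha_h^n(\theta^n,\chi)-(Be^n,\chi)|&\le g^n(\|\chi\|+\mu^{1/2}\|\nabla\chi\|),\\
|(\pf\eta^n,\chi)_h+\alpha_h^n(\chi,\eta^n)-(\theta^n,\chi)|&\le g^n(\|\chi\|+\mu^{1/2}\|\nabla\chi\|),\\
\lambda\|e^n\|^2+(Be^n,\eta^n)&\le g^n\|e^n\|.
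\end{align*}
Then $\NN\le CW$, where $W=|g|_\lt+\|\theta^0\|+\|\eta^{N+1}\|$.
\end{lemma}
\begin{proof}
Take $\chi=\theta^n$ in the first inequality and sum. By \eqref{alpha}, the number $X=\max_n\|\theta^n\|+\mu^{1/2}\|\nabla\theta\|_\lt$ satisfies $X^2\le C\|\theta^0\|^2+C(\|e\|_\lt+|g|_\lt)X$. The same argument applies to $\eta$, with $\theta$ as the source. Hence $\NN\le C(\|e\|_\lt+W)$.

Next take $\chi=\eta^n$ in the first inequality and $\chi=\theta^n$ in the second, and subtract. The terms with $\alpha_h^n$ cancel, so \eqref{sbp} and the third inequality give $\|\theta\|_\lt^2+\lambda\|e\|_\lt^2\le CW\NN$. Thus $\NN^2\le CW\NN+CW^2$.
\end{proof}

\begin{theorem}\label{thm:A}
Let Assumptions \ref{ass:mesh}, \ref{ass:gamma} and \ref{ass:reg} hold. There is $c_0\in(0,1]$ such that, if $h\le c_0\mu$, every solution of \eqref{scheme} satisfies
\begin{equation}\label{Nres}
\NN\le CM\bigl(k+\mu^{-1/2}h(h+1-\vartheta)\bigr),
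\end{equation}
with no restriction on $k$. If moreover $\vartheta=1$, as in the standard scheme, then
\begin{equation}\label{mainA}
E_0\le CM(k+\mu^{-1/2}h^2),\qquad E_1\le CM(k+\mu^{1/2}h),\qquad E_\infty\le CM(\mu^{-1/2}k+h).
\end{equation}
The constants $c_0$ and $C$ do not depend on $\mu$, $h$, $k$ or $M$.
\end{theorem}
\begin{proof}
Let $D^n=\|\nabla\theta^n\|+\|\pb\theta^n\|+\|\nabla\eta^n\|+\|\pf\eta^n\|$. By \eqref{der} and its co-state version,
\begin{equation}\label{D}
|D|_\lt+\mu^{1/2}\max_{1\le n\le N}(\|\nabla\theta^n\|+\|\nabla\eta^n\|)\le C\bigl(\mu^{-1/2}\NN+M(k+\tilde h)\bigr).
\end{equation}
By \eqref{Ey}--\eqref{proj}, \eqref{Sbound} and its co-state version, Lemma \ref{lem:stab} applies with
\[
g^n=Ck\xi^n+C\mu^{-1/2}h\,(D^n+\tilde h\xi^n).
\]
For $h\le\mu$ we have $\mu^{-1/2}h\le1$. So \eqref{data} and \eqref{D} give
\[
\NN\le C\,\frac h\mu\,\NN+CM(k+\mu^{-1/2}h\tilde h).
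\]
For small $c_0$ the first term on the right is absorbed, and \eqref{Nres} follows. If $\vartheta=1$, then $\tilde h=h$. The bounds for $E_0$ and $E_1$ now follow from \eqref{EN}, and the bound for $E_\infty$ from \eqref{D}. Here we use $h\le\mu$ once more.
\end{proof}

We now drop the condition $h\le c_0\mu$.

\begin{theorem}\label{thm:B}
Let Assumptions \ref{ass:mesh}, \ref{ass:gamma}, \ref{ass:reg} and condition \eqref{cond} hold, and let $\delta=k+h^{1/2}+\nu hk^{-1/2}$. Then every solution of \eqref{scheme} has the following properties, with $C$ independent of $\mu$, $h$, $k$ and $M$.
\begin{enumerate}
\item[(a)] If $\lambda>K^2\|B\|^2=\min\{3T^2,\sigma_0^{-2}\}\|B\|^2$, then
\[
E_0+E_1\le CM\delta ,
\]
where $C$ also depends on $\lambda-K^2\|B\|^2$.
\item[(b)] For every $\lambda>0$,
\[
E_0+E_1\le C\bigl(M\delta+(\vartheta\Gap^+)^{1/2}\bigr),\qquad|\vartheta\Gap|^{1/2}\le C(E_0+M\delta).
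\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{rob1}, its co-state version and \eqref{EN},
\begin{equation}\label{Ne}
\NN+E_0+E_1\le C(\|e\|_\lt+M\delta).
\end{equation}
It remains to estimate $\|e\|_\lt$.

(a) The second inequalities in \eqref{proj} and \eqref{rob1} give
\[
\lambda\|e\|_\lt\le\|B\|\|\eta\|_\lt+CM\delta\le K\|B\|\|\theta\|_\lt+CM\delta\le K^2\|B\|^2\|e\|_\lt+CM\delta .
\]
Hence $\|e\|_\lt\le CM\delta$.

(b) Take $\chi=\eta^n$ in \eqref{Ey} and $\chi=\theta^n$ in \eqref{Ep}, subtract, and use \eqref{sbp}. The functionals $S_y^n$ and $S_p^n$ are linear in the test function, and $d_h^n$ is symmetric. By \eqref{gap}, therefore,
\[
k\sum_{n=1}^N\bigl(S_p^n(\theta^n)-S_y^n(\eta^n)\bigr)=\vartheta\Gap+k\sum_{n=1}^N\bigl(S_y^n(r^n)-S_p^n(z^n)\bigr).
\]
We arrive at the identity
\begin{equation}\label{identity}
\|\theta\|_\lt^2-k\sum_{n=1}^N(Be^n,\eta^n)=\vartheta\Gap+\mathcal R,
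\end{equation}
where
\[
\mathcal R=(\theta^0,\eta^1)_h-(\theta^N,\eta^{N+1})_h+k\sum_{n=1}^N\bigl(S_y^n(r^n)-S_p^n(z^n)-\rho_y^n(\eta^n)+\rho_p^n(\theta^n)\bigr).
\]
By \eqref{data} and \eqref{rho}, the end terms and the residuals contribute at most $CM\delta\NN$. The stabilization terms are bounded by \eqref{rob2} and its co-state version. With \eqref{Ne} we obtain $|\mathcal R|\le CM\delta(\|e\|_\lt+M\delta)$. Now \eqref{proj} and \eqref{identity} give
\[
\lambda\|e\|_\lt^2\le\vartheta\Gap+CM\delta(\|e\|_\lt+M\delta),
\]
which proves the first bound. Conversely, \eqref{identity} and \eqref{Ne} give $|\vartheta\Gap|\le C(\|e\|_\lt+M\delta)^2$, and $\|e\|_\lt\le\sqrt T\,E_0$.
\end{proof}

\begin{remark}
For the standard scheme, \eqref{cond} reads $\gamma_i\ge2$ if $d=2$ and $\gamma_i\ge\frac83$ if $d=3$. It can always be met, because enlarging $\gamma_i$ preserves both linearity preservation and Theorem \ref{thm:dmp}. On the uniform triangulation used in \cite[Section 5]{perv}, the right-hand side of \eqref{gammaformula} equals $2$. The values $\lambda=1$ and $T=\frac12$ used there satisfy the hypothesis of (a) when $B$ is the identity. The computations in \cite{perv} take $\gamma_i=1$, however. For the standard scheme that choice is covered by Theorem \ref{thm:A}, but not by Theorem \ref{thm:B}.
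\end{remark}

The safeguard removes the thresholds for $\lambda$ and $\gamma_i$, and also the term $hk^{-1/2}$.

\begin{theorem}\label{thm:C}
Let Assumptions \ref{ass:mesh}, \ref{ass:gamma} and \ref{ass:reg} hold, and let $\lambda>0$. For all $\mu\in(0,1]$, $h$ and $k$, every solution of the safeguarded scheme satisfies
\begin{equation}\label{mainC}
E_0+E_1\le C(1+M)(k+h^{1/2}).
\end{equation}
There is $c_1>0$ such that, if $h\le c_1\mu/(1+M^2)$, then $\vartheta=1$ and the bounds \eqref{mainA} hold as well. The constants $c_1$ and $C$ do not depend on $\mu$, $h$, $k$ or $M$.
\end{theorem}
\begin{proof}
By \eqref{safe}, condition \eqref{cond} holds and $\vartheta\Gap\le\varepsilon$. Also $\nu\le(k/h)^{1/2}$, so $\delta\le k+2h^{1/2}$. If $h>c_0\mu$, then $\varepsilon\le Ch+k^2$, and \eqref{mainC} follows from Theorem \ref{thm:B}(b).

Let $h\le c_0\mu$. Then \eqref{Nres} gives $\NN\le CM(k+\mu^{-1/2}h)\le CM(k+h^{1/2})$, and \eqref{mainC} follows from \eqref{EN}. Moreover, \eqref{D} gives $|D|_\lt\le CM(1+\mu^{-1/2}k)$. By \eqref{basic},
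\[
|\F^n(Y^n,Y^{n-1};P^{n-1})|\le Ch\bigl(\|\nabla Y^n\|+\|\pb Y^n\|\bigr)\|\nabla P^{n-1}\|\le Ch(D^n+M)^2,
\]
and the other term in \eqref{gap} obeys the same bound. Hence
\[
|\Gap|\le CM^2h\,(1+\mu^{-1}k^2)\le CM^2\,\frac h\mu\,\varepsilon .
\]
If $h\le c_1\mu/(1+M^2)$ with $c_1\le c_0$ small enough, then $\Gap\le\varepsilon$. So $\vartheta=1$, and Theorem \ref{thm:A} applies.
\end{proof}

\section{Existence and uniqueness}\label{sec:exist}

Existence follows from a topological fixed point argument, as it does for a single equation in \cite{bjk16,johnknobloch}.

\begin{theorem}\label{thm:exist}
Let Assumptions \ref{ass:mesh} and \ref{ass:gamma} hold. The standard and the safeguarded scheme have a solution for all $\lambda$, $\mu$, $h$ and $k$. There is $c_2>0$ such that \eqref{scheme} with $\vartheta=1$ has at most one solution if $h+\nu h^2/k\le c_2\mu$.
\end{theorem}
\begin{proof}
Given $X=(Y^n,P^{n-1})_{n=1}^N\in\Sh^{2N}$, compute $U^n$ from the last line of \eqref{scheme}. For the safeguarded scheme, compute $\vartheta$ from \eqref{safe}. Define $\widetilde Y^n\in\Sh$ by
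\begin{multline*}
(\widetilde Y^n,\chi)_h+k\alpha_h^n(\widetilde Y^n,\chi)+kd_h^n(\widetilde Y^n,\chi)\\
=(Y^{n-1},\chi)_h+k(BU^n+G^n,\chi)+k\vartheta\F^n(Y^n,Y^{n-1};\chi),
\end{multline*}
and define $\widetilde P^{n-1}$ in the same way from the co-state equation. These linear problems are coercive. By Lemma \ref{lem:lip}, the map $\Phi:X\mapsto(\widetilde Y,\widetilde P)$ is continuous, and its fixed points solve the scheme.

Suppose that $X=s\Phi(X)$ with $s\in[0,1]$. All correction factors lie in $[0,1]$, so
\[
sk\vartheta\F^n(Y^n,Y^{n-1};Y^n)\le kd_h^n(Y^n,Y^n)+m_h(Y^n,Y^n)+C\|Y^{n-1}\|\|Y^n\| .
\]
Testing with $Y^n$ gives $\|Y^n\|\le C\|Y^{n-1}\|+k\|BU^n+G^n\|$. Likewise $\|P^{n-1}\|\le C\|P^n\|+k\|Y^n-y_d^n\|$. Since $\mathsf{u_a}\le U^n\le\mathsf{u_b}$, the set of all such $X$ is bounded. By Schaefer's theorem \cite[Section 9.2]{evans}, a continuous map of a finite-dimensional space with this property has a fixed point.

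For uniqueness, let $\theta^n$, $\eta^n$ and $e^n$ now be the differences of $Y^n$, $P^{n-1}$ and $U^n$ between two solutions with $\vartheta=1$. Then $\theta^0=\eta^{N+1}=0$ and $\lambda\|e^n\|^2\le-(Be^n,\eta^n)$. By \eqref{basic} and Lemma \ref{lem:lip}, Lemma \ref{lem:stab} applies with
\[
g^n=C\mu^{-1/2}\Bigl(h+\frac{\nu h^2}k\Bigr)\bigl(\|\nabla\theta^n\|+\|\nabla\theta^{n-1}\|+\|\nabla\eta^n\|+\|\nabla\eta^{n+1}\|\bigr).
\]
Thus $\NN\le C\mu^{-1}(h+\nu h^2/k)\,\NN$, and $\NN=0$ if $c_2$ is small.
\end{proof}

\begin{remark}
For the standard scheme and $h\le c_2\mu/2$, the uniqueness condition admits the scaling $k\simeq2h^2/(c_2\mu)$. For the safeguarded scheme $\nu h^2/k\le h$. So under Assumption \ref{ass:reg}, Theorems \ref{thm:C} and \ref{thm:exist} show that its solution is unique for every $k$ once $h\le c\mu/(1+M^2)$.
\end{remark}

\section{Conclusions}

For smooth solutions, we have proved error estimates for the AFC scheme of \cite{perv} whose constants depend on $\mu$ only through norms of the solution. They hold on shape regular meshes in two and three dimensions. For $h\le c_0\mu$ the scheme is of second order in space for every time step. For arbitrary $\mu$ and $k\simeq h$ it has order at least $\frac12$, provided that $\gamma_i$ and $\lambda$ lie above explicit thresholds. The safeguarded scheme attains the bound $C(1+M)(k+h^{1/2})$ without these conditions.

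Several questions remain open. We do not know whether the duality gap of the standard scheme is always small when $\lambda\le K^2\|B\|^2$ and $\mu\ll h$. We have not proved uniqueness for $\mu\ll h$; the estimates there apply to every solution. Nor do we claim that the order $\frac12$ is sharp for this limiter, and the experiments in \cite{perv} suggest higher orders on uniform meshes.

\end{document}
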